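# The exact growth rate of the policy evaluation error in Wasserstein-Lipschitz systems under on-policy coverage

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the estimation of the $T$-stage expected return of a policy from one-step transitions observed at fixed state-action pairs. The sample is only required to be close, on average, to the pairs that this policy visits. Let the states lie in a separable Banach space $E$, and let the closed loop be $L$-Lipschitz in the 1-Wasserstein sense. We prove that the best worst-case factor by which this on-policy sparsity enters the mean absolute error is $\max(1,\lambda L)^{T-1}$, up to a polynomial in $T$. Here $\lambda\in[1,2]$ is the supremum of the ratio between the cost of a medoid and that of a median in $E$. It equals $1$ on the line, $\sqrt2$ in $\ell_2$, and $2$ in $\ell_1$ and $c_0$. A randomized model-free Monte Carlo estimator attains this rate, and no estimator improves on it. Hence contracting systems can amplify the sparsity exponentially. In the four spaces just named, the same rate holds for systems that are Lipschitz for every value of the disturbance.

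**Keywords:** reinforcement learning, policy evaluation, Monte Carlo estimation, minimax lower bounds

## 1 Introduction

When a policy cannot be tried on a system, its return has to be inferred from transitions recorded for other purposes. Fonteneau et al. (2010) showed that this needs no function approximator. Their model-free Monte Carlo (MFMC) estimator chains recorded transitions into "broken trajectories". Its bias is at most the sparsity of the sample times a sum of powers of the closed-loop Lipschitz constant $L$. For a contracting system, that factor is linear in the horizon $T$.

Their sparsity, however, is a supremum over the whole state-action space. A single unexplored region makes it large, even if the policy never goes there. One would like to pay only for the gaps that the policy encounters. For deterministic systems this is possible with the same growth in $T$.

We show that for stochastic systems it is in general not possible, and we determine the exact cost. Under Wasserstein-Lipschitz assumptions, the rate $L$ becomes $\lambda L$, where $\lambda$ depends only on the normed space containing the states. The best worst-case factor is linear in $T$ or better when $\lambda L<1$, and exponential when $\lambda L>1$. The lower bound covers all estimators, with or without function approximators. The nearest-neighbor rule of MFMC has rate $2L$ in every norm, so it is exponentially suboptimal in Euclidean spaces when $L>1/2$.

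The reason is the following. After a break, several recorded transitions may be plausible continuations. In a deterministic system one can look at where each of them leads, and keep the one that stays near the sample. In a stochastic system, doing so also selects the disturbance and biases the return. If one chooses without looking ahead, the distance to the real trajectory can be multiplied by $\lambda$. Our lower bounds show that no other use of the data avoids this loss.

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 presents the estimator and the theorems, which Section 5 illustrates. The Appendix contains the remaining proofs.

## 2 Related Work

The closest work is Fonteneau et al. (2010). We take from it the broken trajectories, and the idea of using each transition once so that they can be coupled with independent real trajectories. Deterministic Lipschitz systems are treated by Fonteneau et al. (2009), Gottesman et al. (2019) and Tang et al. (2020). Giegrich et al. (2023) prove the consistency of nearest-neighbor resampling for stochastic systems. Li & Jiang (2026) bound the error of stagewise reweighting in terms of its realized matching losses. To our knowledge, the optimal growth in $T$ under on-policy sparsity had not been determined.

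Coverage of a single policy is usually expressed by density ratios (Rashidinejad et al. (2021)). Hardness results for batch reinforcement learning are known when a linear or general function class is only assumed to contain the relevant value functions (Wang et al. (2021); Zanette (2021); Foster et al. (2022); Jia et al. (2024)). Here the dynamics themselves are regular, and may be contracting. From the last two papers we borrow the device of hiding labels in a population of states so large that no state is reached twice.

Our selection rule is related to the random projections used for Lipschitz extension (Lee & Naor (2005)). The doubling caused by nearest neighbors is familiar from greedy online matching (Kalyanasundaram & Pruhs (1993)). Our hard problems use a form of non-ignorable missing data (Rubin (1976)).

## 3 Problem statement

The state space $\mathcal X$ is a Borel subset of a separable Banach space $E\neq\{0\}$. The action space $\mathcal U$ is a Borel subset of another separable Banach space. For pairs $z=(x,u)$, let $\Delta(z,z')=\|x-x'\|+\|u-u'\|$. The reward and the next state $(r,y)$ produced at $z$ have an unknown law $P(z)$.

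We are given a horizon $T\ge2$, an initial state $x_0$, and a policy $h(t,x)$ that is $L_h$-Lipschitz in $x$. We write $z_t=(x_t,h(t,x_t))$ for an on-policy trajectory. Its return $\sum_{t=0}^{T-1}r_t$ has mean $J^h(x_0)$ and finite variance $\sigma^2$.

The sample is $\mathcal F_n=[(x^l,u^l,r^l,y^l)]_{l=1}^n$. The pairs $z^l=(x^l,u^l)$ are fixed and arbitrary, and the outcomes $(r^l,y^l)\sim P(z^l)$ are independent. We fix an integer $p\ge1$ and, independently of the outcomes, a partition of the indices into pools $G_0,\dots,G_{T-1}$ of size at least $p$. An *estimator* is any possibly randomized function of the sample, the pools, $p$, $h$, $x_0$ and the Lipschitz constants.

**Lipschitz continuity.** The system is *Lipschitz in mean* if any two laws $P(z)$ and $P(z')$ have a coupling, measurable in $(z,z')$, such that
$$\mathbb E\|y-y'\|\le L_f\,\Delta(z,z'),\qquad \mathbb E|r-r'|\le L_\rho\,\Delta(z,z').\tag{1}$$
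This is a 1-Wasserstein condition (compare Asadi et al. (2018)). It allows disturbances whose law depends on the state and the action.

The system is *pathwise Lipschitz* if $(r,y)=(\rho(z,w),f(z,w))$, where the law of $w$ does not depend on $z$, and $f(\cdot,w)$ and $\rho(\cdot,w)$ have Lipschitz constants $L_f$ and $L_\rho$ for every $w$. This stronger condition is the one used by Fonteneau et al. (2010).

Throughout, $L>0$ and
$$L_f(1+L_h)\le L,\qquad L_\rho(1+L_h)\le1.\tag{2}$$
The second inequality only fixes the unit of reward.

**On-policy sparsity.** We define
$$\beta_p=\max_{0\le t<T}\ \max_{S\subset G_t,\ |S|<p}\ \mathbb E\Big[\min_{l\in G_t\setminus S}\Delta(z^l,z_t)\Big].$$
This is the mean distance from the on-policy pair to its pool, after the worst removal of $p-1$ transitions. It is at most the largest mean distance from $z_t$ to its $p$-th nearest neighbor in $G_t$. Regions that the policy does not visit play no role.

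**The amplification constant.** Let $C_T(E,L)$ be the infimum of the constants $C$ for which some estimator $\widehat J$ satisfies
$$\mathbb E\big|\widehat J-J^h(x_0)\big|\le\frac{\sigma}{\sqrt p}+C\beta_p\tag{3}$$
for all systems, policies, samples and $p$ as above that obey (1) and (2). Let $C_T^{\rm path}(E,L)\le C_T(E,L)$ be the same constant for pathwise Lipschitz systems. The first term of (3) is the usual error bound for $p$ real trajectories. Thus $C_T$ measures the cost of replacing those trajectories by the sample.

## 4 A rate-optimal model-free estimator of $J^h(x_0)$

Section 4.1 recalls MFMC, Section 4.2 modifies its selection rule, and Section 4.3 gives the upper and lower bounds.

### 4.1 The nearest-neighbor estimator

MFMC builds $p$ broken trajectories one after the other and averages their returns. At stage $t$ and state $y$, it takes the unused transition $l$ whose pair is nearest to $(y,h(t,y))$, with ties going to the lowest index. It collects $r^l$ and moves to $y^l$. We let it draw from $G_t$ at stage $t$.

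For deterministic systems, look-ahead keeps the rate $L$ under on-policy sparsity. By Lemma A.2 of Fonteneau et al. (2010), the error of any broken trajectory is then at most the sum of its breaks, the break at stage $t$ being weighted by $L_\rho\sum_{i=0}^{T-t-1}L^i$. The transitions nearest to $z_0,\dots,z_{T-1}$ form a broken trajectory whose breaks are at most $(1+L)\beta_p$. Minimizing the weighted sum therefore gives an error of at most $(1+L)T^2\max(1,L)^{T-1}\beta_p$.

### 4.2 The medoid estimator

The *medoid constant* $\lambda=\lambda(E)$ is the smallest number such that
$$\min_i\sum_j\nu_j\|a_i-a_j\|\le\lambda\sum_j\nu_j\|y-a_j\|\tag{4}$$
for all finite families $(a_j)$ in $E$, all probability vectors $\nu$ and all $y\in E$. It is the price of having to choose a center among the given points. We have $1\le\lambda\le2$ (Lemma A.2).

Fix $\varepsilon\in(0,1]$. The *medoid estimator* $\mathfrak M_p$ is computed as follows.

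> For $i=1,\dots,p$, set $y=x_0$, and for $t=0,\dots,T-1$:
>
> 1. Let $G$ be the set of unused indices of $G_t$. For $l\in G$, put $c_l=\|u^l-h(t,x^l)\|/(1+L_h)$.
> 2. Find a probability vector $\pi$ on $G$ such that, for every $j\in G$,
> $$\sum_{l\in G}\pi_l\big(\|x^l-x^j\|+c_l\big)\le(\lambda+\varepsilon)\|y-x^j\|+(1+3/\varepsilon)\,c_j.\tag{5}$$
> 3. Draw $l$ from $\pi$, mark it as used, collect $r^l$ and set $y=y^l$.
>
> Return the sum of the collected rewards divided by $p$.

Condition (5) limits the growth of the distance to every transition $j$ near which the real trajectory might be. It involves no unused outcome, and it is always feasible (Lemma A.1). For definiteness we take the solution of least Euclidean norm. The value of $\lambda$ need not be known, since one may replace $\lambda+\varepsilon$ by the smallest feasible nonnegative multiplier, which is found by linear programming.

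### 4.3 Analysis

**Error of the medoid estimator.** The first theorem is proved in Appendix A.

**Theorem 4.1 (Upper bound).** *Assume (1) and (2). The medoid estimator can be coupled with the average return $\mathbb M_p$ of $p$ independent on-policy trajectories so that*
$$\mathbb E|\mathfrak M_p-\mathbb M_p|\le C\beta_p,\qquad C=\frac8\varepsilon\sum_{t=0}^{T-1}\sum_{i=0}^{t}\big[(\lambda+\varepsilon)L\big]^i .$$
*In particular, its bias is at most $C\beta_p$, and it satisfies (3).*

The estimator can also be run on one pool of $n\ge pT$ transitions shared by all stages. The same proof then applies, with $\beta_p$ replaced by the largest mean distance from $z_t$ to its $pT$-th nearest neighbor.

**Error of arbitrary estimators.** The next two theorems are proved in Appendices B to D. Their hard problems are time-invariant and have a known reward function. Both theorems remain true if $\sigma/\sqrt p$ in (3) is multiplied by any constant depending on $T$, $E$ and $L$.

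**Theorem 4.2 (Lower bound for every norm).** *For all $E$, $L>0$ and $T\ge2$,*
$$C_T(E,L)\ge L\,(\lambda L)^{T-2}.$$

**Theorem 4.3 (Lower bound for pathwise Lipschitz systems).** *Suppose that the unit ball of $E$ contains $k>125$ points at mutual distances at least $\kappa>0$. Then*
$$C^{\rm path}_T(E,L)\ge L\,\big[(1-5k^{-1/3})\,\kappa L\big]^{T-2}.$$

**The exact rate.** Together, these theorems give our main result.

**Theorem 4.4 (Growth rate and threshold).** *Let $\Lambda=\max(1,\lambda(E)L)$. For all $T\ge2$,*
$$\tfrac12\,\Lambda^{T-1}\le C_T(E,L)\le22\,T^3\Lambda^{T-1}.$$
*If $\lambda L<1$, then $C_T(E,L)=O(T)$. The same statements hold for $C_T^{\rm path}$ when $E$ is $\mathbb R$, $\ell_2$, $\ell_1$ or $c_0$.*

*Proof.* Take $\varepsilon=1/T$ in Theorem 4.1 and use $(\lambda+1/T)^i\le e\lambda^i$ for $i\le T$. If $\lambda L<1$, take instead a fixed $\varepsilon$ with $(\lambda+\varepsilon)L<1$.

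For the lower bound, we first check that $C_T^{\rm path}\ge1$. Take a single action, put all sample points at $x'\ne x_0$, and let $f\equiv x'$ and $\rho(x)=\pm\|x-x'\|$. Both signs give the same sample, with $\sigma=0$ and $J^h(x_0)=\pm\beta_p$. When $\lambda L>1$, Theorem 4.2 gives $C_T\ge\Lambda^{T-1}/\lambda\ge\Lambda^{T-1}/2$.

In $\ell_2$, $\ell_1$ and $c_0$, Theorem 4.3 applies with $\kappa=\lambda$ and every $k>125$ (Lemma A.2), and we let $k\to\infty$. On $\mathbb R$, put all sample points at $0$ and take $x_0>0$, $f(x)=Lx$ and $\rho(x)=\pm x$. This gives $C_T^{\rm path}\ge L^{T-1}$. ∎

**Error of MFMC.** The nearest-neighbor rule does not benefit from the geometry of $E$.

**Proposition 4.5.** *In every $E$, and under either Lipschitz condition, the best constant in (3) for MFMC lies between $\sum_{t=0}^{T-1}(2L)^t$ and $T\sum_{t=0}^{T-1}(2L)^t$.*

The upper bound is proved in Appendix A. The lower bound is the example below.

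## 5 Illustration

**Problem statement.** Take a single action, states on a line of $E$, $f(x)=Lx$, $\rho(x)=x$ and $x_0=0$. Fix $c>0$. The pool $G_0$ has $p$ transitions at $c$. For $t\ge1$, the pool $G_t$ has $p$ transitions at $(2L)^tc$, followed by $p$ transitions at $0$. Then $J^h(x_0)=0$, $\sigma=0$ and $\beta_p=c$.

**Results.** At each stage $t\ge1$, MFMC arrives midway between $0$ and $(2L)^tc$ and chooses the latter. It returns $c\sum_{t<T}(2L)^t$. For $L=0.9$ its error grows like $1.8^Tc$. On $E=\mathbb R$, the error of the medoid estimator with $\varepsilon=0.1$ is $O(Tc)$.

The table gives the thresholds for systems that are Lipschitz in mean.

| Space $E$ | $\lambda(E)$ | Largest $L$ with $C_T$ polynomially bounded | Same, for MFMC |
|---|---|---|---|
| $\mathbb R$ | $1$ | $1$ | $1/2$ |
| Euclidean $\mathbb R^d$, $d\ge2$ | in $[4/\pi,\sqrt2]$ | in $[1/\sqrt2,\pi/4]$ | $1/2$ |
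| $\ell_2$ | $\sqrt2$ | $1/\sqrt2$ | $1/2$ |
| $\ell_1$, $c_0$ | $2$ | $1/2$ | $1/2$ |

Exponential growth for contracting systems also occurs in a fixed dimension under the pathwise condition. In $\mathbb R^{18}$ with the maximum norm, the vertices of the cube give $k=2^{18}$ and $\kappa=2$. For $L=0.6$, Theorem 4.3 yields $C_T^{\rm path}\ge0.6\cdot1.1^{T-2}$.

## 6 Conclusions

When a sample is only required to cover the evaluated policy, contraction no longer guarantees a moderate error. For systems that are Lipschitz in mean, the worst-case threshold is $\lambda(E)L=1$, and broken trajectories achieve the optimal rate on both sides of it. This gives a criterion for choosing the metric, a question raised by Fonteneau et al. (2010): among norms, the growth rate is governed by the product $\lambda(E)L$.

The lower bounds concern the constant in (3). They use very large, specially arranged samples and let the sparsity tend to zero, so they do not describe typical samples. The exact pathwise rate remains open in finite dimensions $d\ge2$, where our results only bound it. The exact power of $T$ in Theorem 4.4 is also open.

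## Appendix

## A Proof of Theorem 4.1

We begin with two lemmas.

**Lemma A.1.** *System (5) has a solution for any finite family $(x^l)_{l\in G}$, any costs $c_l\ge0$ and any $y$.*

**Proof of Lemma A.1.** Put $K=1+3/\varepsilon$. By the minimax theorem for matrix games, it suffices to find, for each probability vector $\nu$ on $G$, an index $l$ with
$$\sum_j\nu_j\|x^l-x^j\|+c_l\le(\lambda+\varepsilon)\sum_j\nu_j\|y-x^j\|+K\sum_j\nu_jc_j .$$
Let $\mathcal H=\{l:c_l\le K\sum_j\nu_jc_j\}$. Markov's inequality gives $\nu(\mathcal H)\ge1-1/K$. Put $m=\sum_{j\in\mathcal H}\nu_j\|y-x^j\|$. By (4), some $l\in\mathcal H$ satisfies $\sum_{j\in\mathcal H}\nu_j\|x^l-x^j\|\le\lambda m$.

The triangle inequality gives $\nu(\mathcal H)\|x^l-y\|\le(1+\lambda)m\le3m$. Hence
$$\sum_{j\notin\mathcal H}\nu_j\|x^l-x^j\|\le\sum_{j\notin\mathcal H}\nu_j\|y-x^j\|+\frac{3m}{K-1}.$$
The last term is $\varepsilon m$. Adding the two sums and the bound on $c_l$, and using $\lambda\ge1$, ends the proof. ∎

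The next facts are elementary, and we claim no novelty for them.

**Lemma A.2.** *We have $1\le\lambda\le2$ and $\lambda(\mathbb R)=1$. In a Hilbert space of dimension at least two, $4/\pi\le\lambda\le\sqrt2$. Moreover $\lambda(\ell_2)=\sqrt2$ and $\lambda(\ell_1)=\lambda(c_0)=2$, and the unit balls of these three spaces contain arbitrarily many points at mutual distance $\lambda$.*

**Proof of Lemma A.2.** Choosing the point $a_i$ nearest to $y$ gives $\lambda\le2$. Two points and their midpoint give $\lambda\ge1$. On the line, a weighted median can be found among the $a_j$.

In a Hilbert space, we may assume $y=0$ and $a_j\ne0$ for all $j$. Let $Z=\sum_j\nu_j/\|a_j\|$. Let $a,a'$ be independent, each equal to $a_j$ with probability $\nu_j/(Z\|a_j\|)$. By the Cauchy–Schwarz inequality, the left side of (4) is at most
$$Z\,\mathbb E\big[\|a'\|\,\|a-a'\|\big]\le\sqrt2\,Z\,\mathbb E\|a\|^2=\sqrt2\sum_j\nu_j\|a_j\|.$$
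Regular polygons with many vertices give $\lambda\ge4/\pi$, the mean chord length of the unit circle.

Finally, $k$ points of the unit ball at mutual distance $\kappa$ give $\lambda\ge(1-1/k)\kappa$. Use the basis vectors in $\ell_2$ and $\ell_1$, and the vertices of finite-dimensional cubes in $c_0$. ∎

**Proof of Theorem 4.1.** The algorithm reads an outcome only after selecting it, and never selects it again. We may therefore generate each outcome at the moment it is selected.

We attach a real trajectory to each broken one. When $l$ is selected at stage $t$, we draw $(r^l,y^l)$ and $(r_t,x_{t+1})$ from the coupling (1) of $P(z^l)$ and $P(z_t)$. Given the entire past, each of the two has its correct law. So the estimator has its correct distribution, and each real trajectory is on-policy and independent of everything generated before it starts.

Consider one trajectory at stage $t$, with broken state $y$ and real pair $z_t$. Let $j\in G$ minimize $\Delta(z^j,z_t)$, and let $b$ be the minimum. The set $G_t\setminus G$ has fewer than $p$ elements and was determined by earlier trajectories. It is thus independent of $z_t$, and $\mathbb Eb\le\beta_p$.

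We have $\|x^j-x_t\|\le b$. The Lipschitz continuity of $h$ gives $c_j\le b$ and, for every $l$,
$$\frac{\Delta(z^l,z_t)}{1+L_h}\le\|x^l-x_t\|+c_l\le\|x^l-x^j\|+c_l+b.$$
By (5), the average of the right side under $\pi$ is at most
$$(\lambda+\varepsilon)\big(\|y-x_t\|+b\big)+(2+3/\varepsilon)b\le(\lambda+\varepsilon)\|y-x_t\|+8b/\varepsilon.$$

Let $D_t=\mathbb E\Delta(z^l,z_t)/(1+L_h)$ for the selected $l$, and let $D_{-1}=0$. By (1) and (2), $\mathbb E\|y-x_t\|\le LD_{t-1}$ and $\mathbb E|r^l-r_t|\le D_t$. Therefore
$$D_t\le(\lambda+\varepsilon)L\,D_{t-1}+8\beta_p/\varepsilon .$$
Solving this recursion, summing over $t$ and averaging over the trajectories gives the stated bound. Inequality (3) follows from $\mathbb E|\mathbb M_p-J^h(x_0)|\le\sigma/\sqrt p$. ∎

**Proof of the upper bound in Proposition 4.5.** Use the same coupling, and put $\hat z=(y,h(t,y))$. MFMC selects $l$ with $\Delta(z^l,\hat z)\le\Delta(z^j,\hat z)$, so $\Delta(z^l,z_t)\le2\Delta(\hat z,z_t)+b$. Hence $D_t\le2LD_{t-1}+\beta_p$, and we sum as before. ∎

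## B Construction of the hard problems

The sample points will form small clusters, each with a hidden sign and a hidden *true point*. The real trajectory moves from true point to true point. A transition taken from another point of a cluster may be *masked*: it then lands at the center of the next cluster, which does not reveal that cluster's true point. Masking is correlated with the sign of the next cluster in such a way that the unmasked transitions look balanced.

**Local rules.** Fix points $a_1,\dots,a_k\in E$ of diameter $D>0$. A *local rule* with parameters $b,\gamma>0$ consists of:

- a random label $\Theta$, which includes an index $\theta\in\{1,\dots,k\}$;
- given $\Theta$, a law for a sign $s\in\{\pm1\}$ and a function $\eta:[0,\infty)\to[0,1]$.

We require that $\mathbb Es=b$, that $\eta(0)=0$, that $\eta$ is constant on $[D,\infty)$, and that $\eta(\|a_i-a_\theta\|)\in\{0,1\}$ for all $i$. We also require one of the following conditions.

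- **(M)** $\mathbb E\|a_\theta\|<1$, and $\mathbb E\big[|\eta(q)-\eta(q')|\ \big|\ \Theta\big]\le\gamma|q-q'|$ for all $q,q'$.
- **(P)** $\|a_i\|\le1$ for all $i$, and $\eta$ is always $\gamma$-Lipschitz.

Given $\Theta$, draw independent copies $(s_i,\eta_i)$ for $i=1,\dots,k$. The masked set is $M=\{i:\eta_i(\|a_i-a_\theta\|)=1\}$. Put
$$m=\mathbb E|M|,\qquad A=\mathbb E\sum_{i\notin M}\mathbb E[s_i\mid M]^2,\qquad A'=\mathbb E\sum_{i\notin M}\mathbb E[s_i\mid M,\theta]^2 .$$
Jensen's inequality gives $A\le A'$.

We fix one rule for each stage $t=1,\dots,T-2$, all of the same type, and index its quantities by $t$. Let $B=\prod_tb_t$ and $\Gamma=\prod_t\gamma_t$. Empty products equal $1$.

**Views.** We now describe what the sample will show downstream of a transition. For a real parameter $v$, we define a *hidden view* and a *revealed view* at each stage, by backward induction.

Let $W$ have density $\cos^2(\pi w/2)$ on $[-1,1]$. At stage $T-1$, the hidden view is $W$ and the revealed view is $W+v$.

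At a stage $1\le t\le T-2$, draw $(\theta,(s_i),M)$ from the rule. For each $i$, draw independently a view of stage $t+1$ with parameter $s_iv$, hidden if $i\in M$ and revealed otherwise. The set $M$ and these $k$ views form a *record* with parameter $v$. The hidden view of stage $t$ is a pair of independent records with parameters $v$ and $-v$. The revealed view also contains the index $\theta$ of the first record.

We use standard facts on differentiability in quadratic mean (van der Vaart (1998), Chapter 7 and Lemma 25.34). A family of densities has this property at $0$, with score $\ell$, if $\sqrt{p_v}=\sqrt{p_0}\,(1+v\ell/2)+o(v)$ in $L^2$. The score is centered, and its variance is the Fisher information. The property is preserved by independent products, where scores add. It is also preserved by passing to a function of the observation, where the score is replaced by its conditional expectation at $v=0$.

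**Lemma B.1 (Information in a view).** *The hidden and revealed views are differentiable in quadratic mean at $v=0$. Their Fisher informations $I_t$ and $I'_t$ satisfy $I_{T-1}=0$, $I'_{T-1}=\pi^2$ and*
$$I_t\le2(m_tI_{t+1}+A_tI'_{t+1}),\qquad I'_t\le2(m_tI_{t+1}+A'_tI'_{t+1}).$$

**Proof of Lemma B.1.** The square root of the density of $W$ is Lipschitz with compact support. Dominated convergence gives the claim at stage $T-1$, with $I'_{T-1}=\pi^2\int_{-1}^1\sin^2(\pi w/2)\,dw=\pi^2$.

At stage $t$, the law of $(\theta,(s_i),M)$ does not depend on $v$. If these variables are observed together with the $k$ views, the score is $\sum_is_i\ell_i$, where $\ell_i$ is the score of the $i$-th view. At $v=0$ and given $M$, the views are independent of each other and of $(\theta,(s_i))$.

The score of a record is therefore $\sum_i\mathbb E[s_i\mid M]\,\ell_i$. Its cross terms have mean zero, so its variance is at most $m_tI_{t+1}+A_tI'_{t+1}$. If $\theta$ is also observed, $A_t$ is replaced by $A'_t$. A view consists of two independent records, which gives the result. ∎

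**Lemma B.2 (From local rules to lower bounds).** *For rules of type (M) and every $\varepsilon>0$,*
$$C_T(E,L)\ge\frac{L^{T-1}B}{\Gamma}\Big(1-\frac{L^{T-1}\sqrt{I_1}}{\varepsilon\,\Gamma}\Big)-2\varepsilon .$$
*For rules of type (P), the same bound holds for $C_T^{\rm path}(E,L)$.*

**Proof of Lemma B.2.** Fix a unit vector $\mathbf e$ and a number $v$ with $0<|v|\le1$. We build a random system with parameter $v$ and compare it with the one with parameter $-v$.

*Step 1: the sample points.* Define scales by $d_{T-1}=|v|$, by $d_t=\gamma_td_{t+1}/L$ for $1\le t\le T-2$, and by
$$d_0=d_1/L=|v|\,\Gamma L^{-(T-1)}.$$
Take $p=\lceil(\varepsilon d_0)^{-2}\rceil$. Let $\bar a=\max_i\|a_i\|$ and $Q_{T-1}=2$. For $t=T-2,\dots,1$, put
$$H_t=Dd_t+Q_{t+1}/L,\qquad R_t=H_t+\bar ad_t+1,\qquad Q_t=R_t+\bar ad_t .$$

Each stage $1\le t\le T-2$ has $N_t$ *sites*, whose origins are at least $4R_t$ apart. The site with origin $O$ has two *clusters*, with centers $o=O\pm R_t\mathbf e$ and points $o+d_ta_i$. These points are within $Q_t$ of $O$. Balls of radius $H_t$ around points of different clusters are disjoint and contain no origin. The radii do not depend on the $N_t$.

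The pools are as follows.

- $G_0$ has $p$ transitions at $d_0\mathbf e$, while $x_0=0$.
- For $1\le t\le T-2$, $G_t$ has one transition at each cluster point and $p$ at each origin.
- $G_{T-1}$ has $p$ transitions at each point of a grid of mesh at most $d_0$ on the segment $[-2,2]\mathbf e$.

*Step 2: the system.* In each site, a fair coin gives *polarity* $+1$ to one cluster and $-1$ to the other. Each cluster independently receives a label $\Theta$, and its true point is $\xi=o+d_ta_\theta$. These choices are made once and define the system.

Consider a stage-$t$ cluster with polarity $\omega$. A transition from a state $x$ with $\|x-\xi\|\le H_t$ draws $(s,\eta)$ from the rule, given the label. It also draws a target $(O',o',\xi')$:

- If $t\le T-3$, then $O'$ is the origin of an independent uniform site of stage $t+1$. The points $o'$ and $\xi'$ are the center and the true point of its cluster of polarity $\omega s$.
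- If $t=T-2$, then $O'=0$, $o'=W\mathbf e$ and $\xi'=(W+\omega sv)\mathbf e$, with an independent $W$.

With $q=\|x-\xi\|$, the next state is
$$f_t(x)=O'+\chi_t(q)\big[\xi'-O'+\eta(q/d_t)(o'-\xi')\big].\tag{6}$$
Here $\chi_t$ equals $1$ on $[0,Dd_t]$ and decreases linearly to $0$ at $H_t$. Outside all these balls, $f_t(x)=O'$. One disturbance, made of independent uniform variables, generates these draws for all $x$, with the same $O'$.

At stage $0$ we use the same definitions, with the single true point $\xi=x_0$, with $\omega=s=1$ and $\eta(q)=\min(1,q)$, and with $D$ replaced by $1$. We set $f_{T-1}=0$.

Rewards vanish before stage $T-1$. The last reward is the 1-Lipschitz function $2-\min(4,\|x-2\mathbf e\|)$, which equals $a$ at $x=a\mathbf e$ for $|a|\le2$.

To make the system time-invariant, we use the action as a clock. Let $\mathcal U=\{0,K,\dots,(T-1)K\}$ and $h(t,x)=tK$, and let the action $tK$ select the dynamics and reward of stage $t$. Then $L_h=0$. All these maps are bounded, so the Lipschitz inequalities between different actions hold when $K$ is large. We may take $\mathcal X=E$, or a large ball.

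*Step 3: Lipschitz continuity.* Call the labels *admissible* if, at each stage and for each polarity, the average of $\|a_\theta\|$ over the sites is at most $1$. This always holds under (P). Under (M), its probability tends to $1$ as the $N_t$ grow.

Consider (6) as a function of $q$. On $[0,Dd_t]$, only $\eta$ varies. Under (P), $\|o'-\xi'\|\le d_{t+1}$, so the Lipschitz constant is at most $\gamma_td_{t+1}/d_t=L$. Under (M) with admissible labels, the same bound holds in mean, because the site is drawn independently of $(s,\eta)$. Stage $0$ is the case $\gamma_0=1$.

On $[Dd_t,H_t]$, the bracket in (6) is constant and has norm at most $Q_{t+1}$, while $\chi_t$ has slope $-L/Q_{t+1}$. Thus $f_t$ is $L$-Lipschitz on each ball, and equals $O'$ on its boundary and outside the balls. Splitting any segment at these boundaries shows that $f_t$ is $L$-Lipschitz on $E$, pathwise under (P) and in mean under (M).

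*Step 4: return and sparsity.* Since $\eta(0)=0$, the on-policy state at each stage $1\le t\le T-2$ is a true point in a uniformly drawn site. The return is $W$ plus $v$ times the product of the successive signs $s$. In particular $\sigma\le2$, so $\sigma/\sqrt p\le2\varepsilon d_0$.

For each polarity, the average of $\mathbb E[s\mid\Theta]$ over the sites of stage $t$ tends to $b_t$ in probability. These averages determine the transition probabilities of the polarity along the trajectory. Hence $J^h(x_0)\to vB$ in probability as the $N_t$ grow.

The stages $0$ and $T-1$ contribute at most $d_0$ to $\beta_p$. At another stage, a removed set of fewer than $p$ transitions meets the visited site with probability less than $p/N_t$. If it does not, the distance to the pool is $0$. If it does, a transition at the origin remains, within distance $Q_t$. So $\beta_p\le d_0$ as soon as $N_t\ge pQ_t/d_0$ for all these stages.

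*Step 5: the law of the sample.* We average over the polarities and labels. Let the $N_t$ tend to infinity, so fast that $|G_t|^2/N_{t+1}\to0$ for $t\le T-3$. With probability tending to $1$, the transitions of each of these pools draw distinct sites. The site draws are independent of the polarities and labels, and their law does not depend on the sign of $v$. We condition on any distinct values of them.

Call a site *entered* if it is drawn by a transition from $G_0$ or from a cluster point. Transitions from origins land at origins and carry no further information. A transition from the $i$-th point of a cluster lands at $o'$ if $i\in M$, and at $\xi'$ otherwise. Those of $G_0$ land at $o'$.

Each site is entered at most once, so the sites form a forest. The coin of an entered site makes the side of its entered cluster uniform and independent of all views. By backward induction, the sample is a fixed function of the following independent objects:

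1. $p$ hidden views of stage $1$ with parameter $v$, one for each transition of $G_0$;
2. the sides of the entered clusters;
3. for each site not entered, the hidden view starting from its cluster centered at $O+R_t\mathbf e$, whose parameter is $v$ or $-v$ with equal probabilities.

Only the law of the first item changes when $v$ is replaced by $-v$. For one hidden view of stage $1$, Lemma B.1 gives $\int(\sqrt{p_v}-\sqrt{p_{-v}})^2=v^2I_1+o(v^2)$. This squared Hellinger distance is subadditive over products, and its square root bounds the total variation distance. So, in the limit of large $N_t$, the total variation distance between the two laws of the sample is at most
$$\tau(v)=\sqrt{p\,\big(v^2I_1+o(v^2)\big)},\qquad\text{where}\quad\lim_{v\to0}\tau(v)=\frac{L^{T-1}\sqrt{I_1}}{\varepsilon\Gamma}.$$

*Step 6: conclusion.* Keep $v>0$ fixed. Condition on the labels being admissible and on $J^h(x_0)$ being within a slowly vanishing tolerance of its limit. This event has probability tending to $1$, so the limiting bound $\tau(v)$ is unaffected.

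For two laws at total variation distance at most $\tau$, every estimator satisfies
$$\mathbb E_+|\widehat J-vB|+\mathbb E_-|\widehat J+vB|\ge2vB(1-\tau).$$
If the estimator satisfies (3) with constant $C$, Step 4 and the limit of large $N_t$ therefore give
$$(2\varepsilon+C)\,d_0\ge vB\,(1-\tau(v)).$$
We divide by $d_0$ and let $v\to0$. ∎

Multiplying $\sigma/\sqrt p$ in (3) by a constant only multiplies the term $2\varepsilon$. In both applications below, $\varepsilon$ tends to $0$ after the information term has been removed.

## C Proof of Theorem 4.2

We first show that (4) is nearly attained by a family in which all points are equally good centers. The argument is the classical one for completely mixed games (Kaplansky (1945)).

**Lemma C.1.** *For every $0<\mu<\lambda$ there are points $a_1,\dots,a_k$ and a probability vector $\nu$ such that*
$$\sum_j\nu_j\|a_j\|<1\qquad\text{and}\qquad\sum_j\nu_j\|a_i-a_j\|=\mu\quad\text{for all }i.$$

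**Proof of Lemma C.1.** Inequalities between vectors are coordinatewise. By the definition of $\lambda$, after translating $y$ to $0$, there is a finite family whose matrix $F_{ij}=\|a_i-a_j\|-\mu\|a_j\|$ satisfies $F\nu>0$ for some $\nu\ge0$. Take such a family of minimal size. Every such $\nu$ is then strictly positive, since otherwise we could delete a point.

The convex set $\{\nu\in\mathbb R^k:F\nu>0\}$ thus meets the positive orthant and avoids its boundary, so it lies inside the orthant. In particular it contains no line, and $F$ is invertible. The vector $F^{-1}\mathbf 1$ belongs to the set, so it is positive.

Normalize this vector to a probability vector $\nu$. Then $\sum_j\nu_j\|a_i-a_j\|$ does not depend on $i$ and exceeds $\mu\sum_j\nu_j\|a_j\|$. Rescale the points so that this common value is $\mu$. ∎

**Proof of Theorem 4.2.** Take the family of Lemma C.1. For small $\delta>0$, define a rule by $\Theta=\theta\sim\nu$ and, with an independent $U$ uniform on $[0,1]$,
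$$s=+1\iff U\le\frac{1+\mu\delta}2,\qquad\eta(q)=\mathbf 1\{U<\delta\min(q,D)\}.$$
It is of type (M), with $b=\mu\delta$ and $\gamma=\delta$. Below, the constants in $O(\cdot)$ may depend on the family and on $T$.

Given $\theta$, the indices are masked independently, with probabilities $\delta\|a_i-a_\theta\|$. Hence $m=O(\delta)$. When $\delta D\le1/2$, a masked index has $s_i=+1$. So, for $i\notin M$,
$$\mathbb E[s_i\mid M,\theta]=\frac{\delta\,(\mu-\|a_i-a_\theta\|)}{1-\delta\|a_i-a_\theta\|}.\tag{7}$$
It follows that $A'=O(\delta^2)$.

The event $M\ne\emptyset$ has probability $O(\delta)$, so by (7) it contributes $O(\delta^3)$ to $A$. Given $M=\emptyset$, the law of $\theta$ is $\nu+O(\delta)$. By Lemma C.1, the numerator of (7) has mean zero under $\nu$, so $\mathbb E[s_i\mid M=\emptyset]=O(\delta^2)$. Therefore $A=O(\delta^3)$.

At stage $t$, use this rule with $\delta_t=\delta^{2^t}$, so that $\delta_{t+1}=\delta_t^2$. Put $\Gamma_t=\prod_{t'=t}^{T-2}\delta_{t'}$. We claim that
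$$I_t=O(\delta_t\Gamma_t^2),\qquad I'_t=O(\Gamma_t^2).$$
This holds for $t=T-1$. If it holds for $t+1$, Lemma B.1 gives
$$I_t=O(\delta_t\delta_{t+1}+\delta_t^3)\,\Gamma_{t+1}^2,\qquad I'_t=O(\delta_t\delta_{t+1}+\delta_t^2)\,\Gamma_{t+1}^2,$$
which is the claim for $t$.

Thus $\sqrt{I_1}/\Gamma\to0$ as $\delta\to0$, while $B/\Gamma=\mu^{T-2}$. In Lemma B.2, let $\delta\to0$ and then $\varepsilon\to0$. We obtain $C_T\ge L(\mu L)^{T-2}$, and we let $\mu$ increase to $\lambda$. ∎

## D Proof of Theorem 4.3

Here most transitions are masked. We randomize the masking rate, so that the sign of the true point's transition is exactly offset by the few other unmasked transitions.

**Lemma D.1.** *Under the assumption of Theorem 4.3, there is a rule of type (P) with $\gamma=1/\kappa$, $b\ge1-5k^{-1/3}$ and $A=0$.*

**Proof of Lemma D.1.** Let $a_1,\dots,a_k$ be the given points and put $\zeta=k^{-1/3}<1/5$. For $\alpha\in[0,\zeta]$, define
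$$\psi(\alpha)=\frac{1-3\zeta}{k}\min\Big(1,\frac{\alpha}{\zeta^2},\frac{\zeta-\alpha}{\zeta^2}\Big),\qquad\phi(\alpha)=k\psi(\alpha)-(1-\alpha)\psi'(\alpha).$$
The function $\psi$ vanishes at both endpoints and satisfies $|\psi'|\le(1-3\zeta)\zeta$. Hence, almost everywhere,
$$0\le\psi\le\alpha,\qquad|\phi+\psi|\le(1-3\zeta)(1+\zeta^3+\zeta)\le1-\zeta\le1-\alpha.\tag{8}$$

The label is $\Theta=(\theta,\alpha)$, where $\theta$ and $\alpha$ are independent and uniform on $\{1,\dots,k\}$ and $[0,\zeta]$. Given $\Theta$, draw a flag $g\in\{0,1\}$ and the sign $s$ with
$$\mathbb P(g=0,s=\pm1)=\frac{\alpha\mp\psi}2,\qquad\mathbb P(g=1,s=\pm1)=\frac{1-\alpha\pm(\phi+\psi)}2 .$$
These are probabilities by (8). Put $\eta(q)=g\min(1,q/\kappa)$. The rule is of type (P), with $\gamma=1/\kappa$.

We have $\mathbb E[s\mid\Theta]=\phi(\alpha)$. Integration by parts gives
$$b=(k-1)\,\mathbb E\psi=(1-\zeta^3)(1-3\zeta)(1-\zeta)\ge1-5\zeta .$$

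It remains to show that $A=0$. The index $\theta$ is never masked, and any other index is masked exactly when its flag is $1$. Fix a set $M_0$ and an index $i\notin M_0$. Let $j\in\{0,\dots,k-1\}$ be the number of other indices outside $M_0$. On the event $M=M_0$, either $\theta=i$ or $\theta$ is one of these $j$ indices. Therefore
$$k\,\mathbb E\big[s_i\mathbf 1\{M=M_0\}\mid\alpha\big]=\big(\phi\,\alpha^j-j\psi\,\alpha^{j-1}\big)(1-\alpha)^{k-1-j}=-\frac{d}{d\alpha}\Big[\psi\,\alpha^j(1-\alpha)^{k-j}\Big],$$
where the term with factor $j$ is absent if $j=0$. The integral over $[0,\zeta]$ is zero, because $\psi$ vanishes at the endpoints. So $\mathbb E[s_i\mid M]=0$ whenever $i\notin M$, and $A=0$. ∎

**Proof of Theorem 4.3.** Use the rule of Lemma D.1 at every stage. Since $I_{T-1}=0$ and $A_t=0$, Lemma B.1 gives $I_1=0$. Moreover $B/\Gamma\ge[(1-5k^{-1/3})\kappa]^{T-2}$. Apply Lemma B.2 and let $\varepsilon\to0$. ∎
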